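# Green Functions and Phantom Modes of the (De)-regularized MMD Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (de)-regularized maximum mean discrepancy (DrMMD) approaches the $\chi^2$-divergence as its regularization $\lambda$ vanishes, and this limit underlies the convergence theory of its Wasserstein gradient flow. The limit is infinite when the source has mass outside the support $K$ of the target. We show that, for the Gaussian kernel, the flow is then governed by the pluricomplex Green function of $K$, which depends on neither the bandwidth nor the target density. For finite unions of intervals, and for a class of thin shells in every dimension, particles descend the gradient lines of this function in vanishing time, and the resulting mode weights are permanent. In dimension two and higher, the Green function can have local minima away from $K$. We give an explicit target satisfying a Poincaré inequality for which, at every small $\lambda$, every source in a fixed ball collapses to a point outside $K$. Moreover, an arbitrarily small perturbation of any compactly supported target makes particles started in a ball off the support settle near any prescribed positions in that ball. No assumption is made along the trajectory.

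## 1 Introduction

Wasserstein gradient flows generate samples by moving a source $\mu_0$ so as to decrease a divergence from a target $\pi$. The flow of the maximum mean discrepancy (MMD) can be computed from samples, but its convergence guarantees are weak (Arbel et al., 2019). The $\chi^2$ flow converges exponentially under a Poincaré inequality, but requires a density ratio (Chewi et al., 2020). Chen et al. (2025) introduced DrMMD to interpolate between the two. They proved that its flow converges up to an error that vanishes with $\lambda$, provided that $d\mu_t/d\pi$ exists and remains regular.

A main reason to use a kernel divergence is that it stays finite when no density ratio exists. In the three-ring experiment of Chen et al., for instance, the source and target are mutually singular. There is then no $\chi^2$ flow to compare with, which leads us to ask: *when the source lies outside the support of the target, where does de-regularization send it?*

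One might expect particles to move to the nearest point of the support, or towards the modes that lack mass. For the Gaussian kernel, both guesses are wrong in general. The witness function behaves like a polynomial of high degree that is small on the support, and the growth of such polynomials is described by a Green function $V$. We prove three consequences.

1. Particles are swept down the gradient lines of $V$ (Theorem 4.1). On the line, this determines the mass of each mode for all time, irrespective of its mass under $\pi$.
2. Local minima of $V$ outside the support act as *phantom modes*. They attract all nearby measures to a single point, for every small $\lambda$ and every continuous schedule of small values (Theorem 5.1).
3. Phantom modes can be planted by arbitrarily small perturbations of the target (Theorem 5.2).

Section 2 collects background, and Section 3 computes the growth of DrMMD under support mismatch. Sections 4 and 5 contain the main theorems. Section 6 discusses earlier work, Section 7 works out two examples, and Section 8 states the limitations. The proofs are gathered in Section 9.

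## 2 Background

### 2.1 Notations

All limits are taken as $\lambda\to0$. The letter $C$ denotes positive constants independent of $\lambda$, and $a\asymp b$ means $b/C\le a\le Cb$. We write $\|p\|_K=\max_K|p|$ and $x=(x_1,x')$. Level sets of $V$ are taken in $\mathbb R^d$.

### 2.2 DrMMD and its flow

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=\exp(-|x-y|^2/2\ell^2)$, for any fixed bandwidth $\ell$. Let $m_\mu$ be the mean embedding and $\Sigma_\pi$ the uncentered covariance operator. Put

$$\|u\|_\lambda^2=\int u^2d\pi+\lambda\|u\|_{\mathcal H}^2,\qquad h_\mu=(\Sigma_\pi+\lambda)^{-1}(m_\mu-m_\pi),\qquad D(\mu)=\|h_\mu\|_\lambda .$$

Then $\mathrm{DrMMD}(\mu\|\pi)=(1+\lambda)D(\mu)^2$, and for every $u\in\mathcal H$,

$$\langle h_\mu,u\rangle_\lambda=\int u\,d(\mu-\pi),\qquad \Big|\int u\,d\pi\Big|\le\|u\|_\lambda. \tag{1}$$

The reproducing kernel of $\|\cdot\|_\lambda$ is the de-regularized kernel $\tilde k$. The DrMMD flow (Chen et al., 2025, Proposition 4.1) is $\mu_t=(X_t)_\#\mu_0$, where

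$$\dot X_t=-2(1+\lambda)\nabla h_{\mu_t}(X_t),\qquad X_0(y)=y.$$

When $\ell=1$, the elements of $\mathcal H$ have the form $u=e^{-|x|^2/2}f$ with $f$ entire (Steinwart et al., 2006). If $\gamma$ is the probability measure on $\mathbb C^d$ proportional to $e^{-|z|^2}$ and $f_j$ is the homogeneous part of $f$ of degree $j$, then

$$\|u\|_{\mathcal H}^2=\int|f|^2d\gamma,\qquad |f(z)|\le\|u\|_{\mathcal H}e^{|z|^2/2},\qquad |f_j(z)|\le\|u\|_{\mathcal H}\frac{|z|^j}{\sqrt{j!}}. \tag{2}$$

### 2.3 Green functions

**Assumption 1.** The support $K$ of $\pi$ is compact and is a union of congruent copies of one nondegenerate parallelepiped. The target has a density bounded away from zero on $K$.

The condition on $K$ holds for every compact domain with smooth boundary, connected or not. The *pluricomplex Green function*, or Siciak extremal function, of $K$ is

$$V(z)=\sup\Big\{\tfrac1j\log|p(z)|:\ j\ge1,\ \deg p\le j,\ \|p\|_K\le1\Big\},\qquad z\in\mathbb C^d.$$

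Under Assumption 1 it is continuous, vanishes exactly on $K$, and equals $\log(1+|z|)+O(1)$ (Klimek, 1991, Chapter 5). The definition, together with a Legendre expansion on each parallelepiped, gives

$$|p|\le\|p\|_Ke^{jV},\qquad \|p\|_K\le Cj^d\|p\|_{L^2(\pi)}\qquad(\deg p\le j). \tag{3}$$

When $d=1$, $K$ is a finite union of intervals and $V(z)=\int\log|z-x|\,d\nu(x)-\log\kappa$. Here $\kappa$ is the capacity of $K$ and $\nu$ is its equilibrium measure, whose density is $O(\operatorname{dist}(x,\partial K)^{-1/2})$. In particular, $V$ is strictly concave in each gap of $K$.

## 3 DrMMD under Support Mismatch

Define the *effective degree* $n_\lambda$ by

$$n_\lambda\log n_\lambda=\log(1/\lambda).$$

**Proposition 3.1 (Growth of DrMMD).** *Under Assumption 1, every compactly supported $\mu$ satisfies*

$$\lim_{\lambda\to0}\frac{\log(1+\mathrm{DrMMD}(\mu\|\pi))}{2n_\lambda}=\max_{\operatorname{supp}\mu}V.$$

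Since DrMMD decreases along the flow, level sets of $V$ are barriers for particles.

**Corollary 3.1 (Confinement).** *Under Assumption 1, let $\mu_0$ be uniform on $N$ points of $\{V\le c\}$, with $\log N=o(n_\lambda)$. For each $\varepsilon>0$ and all small $\lambda$, every particle stays in $\{V<c+\varepsilon\}$ for all $t\ge0$.*

Both statements are proved in Section 9.1.

**Remark 3.1 (The role of the closed form).** Completing the square gives

$$D(\mu)^2=\min_{\varphi\in L^2(\pi)}\Big\{\int(\varphi-1)^2d\pi+\lambda^{-1}\|m_\mu-m_{\varphi\pi}\|_{\mathcal H}^2\Big\},$$

with minimizer $1+h_\mu$. The Moreau envelope of Stein et al. (2025) imposes $\varphi\ge0$ in addition. The two functionals have been identified in the literature, but they differ here. If $\mu(K^c)>0$, universality gives $u\in\mathcal H$ with $u\le0$ on $K$ and $\int u\,d\mu>0$. Testing against $u$ shows that the constrained minimum is at least $1/(C\lambda)$, whereas Proposition 3.1 gives $\mathrm{DrMMD}=\lambda^{-o(1)}$.

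**Remark 3.2 (Samples and noise).** Our arguments about the flow use only (1) and bounds in terms of $\|\cdot\|_\lambda$. They therefore remain valid, with the same $V$, if $\pi$ is replaced by probability measures $\pi_\lambda$ such that

$$\tfrac12(\Sigma_\pi+\lambda)\preceq\Sigma_{\pi_\lambda}+\lambda\preceq2(\Sigma_\pi+\lambda). \tag{4}$$

For the empirical measure of $M$ independent samples, Chebyshev's inequality in the Hilbert–Schmidt norm bounds the failure probability of (4) by $4\sup_K\tilde k(x,x)^2/M$. This is $e^{o(n_\lambda)}/M$ by Lemma 9.1, so $\lambda^{-o(1)}$ samples suffice. Condition (4) also holds for $\pi*\mathcal N(0,\sigma^2I)$ when $\sigma\le\lambda\ell/(4\sqrt d)$, because this convolution moves $\Sigma_\pi$ by at most $2\sqrt d\,\sigma/\ell$ in operator norm.

## 4 Trajectories of the DrMMD Flow

### 4.1 Sharp bounds on witness functions

Proposition 3.1 leaves a factor $e^{o(n_\lambda)}$ undetermined, and such a factor could create critical points anywhere. To follow trajectories we need bounds that are sharp up to constants. We obtain them on the line and for the following supports.

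**Definition 1 (Shells).** Let $d\ge2$. A real polynomial $P$ of even degree $m\ge2$ is *admissible* if, for some choice of origin, $P-|x|^m$ has degree at most $m-2$, and some real line meets $\{P=0\}$ in $m$ distinct points. Its *shells* are the sets $\{x\in\mathbb R^d:|P(x)|\le\eta\}$.

**Proposition 4.1 (Green function of a shell).** *For admissible $P$ there are $\eta_0,c_*>0$ with the following property. For $0<\eta<\eta_0$, the shell is a smooth compact domain, $\{V>c_*\}=\{|P|>\eta\cosh(mc_*)\}$, and on this set*

$$V=\tfrac1m\operatorname{arccosh}(|P|/\eta).$$

**Assumption 2.** Either $d=1$, in which case we put $c_*=0$, or $K$ is a shell with $\eta<\eta_0$.

Write $\Omega=\{V>c_*\}$. The next estimate is the main technical step.

**Proposition 4.2 (Sharp bounds).** *Under Assumptions 1 and 2, there are integers $n=n(\lambda)$ with $n/n_\lambda\to1$ such that, for every compact $A\subset\Omega$ and all small $\lambda$:*

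*(i) for every $u\in\mathcal H$, the function $e^{-nV}u$ and its first two derivatives are bounded on $A$ by $C\|u\|_\lambda$;*

*(ii) some $u_0\in\mathcal H$ satisfies $\|u_0\|_\lambda\le C$, $u_0\ge0$ on $\mathbb R^d$, and $u_0\ge e^{nV}$ on $A$.*

Sections 9.2 and 9.3 prove the two propositions.

### 4.2 The limiting trajectories

For $c>c_*$, let $\mathcal B_c$ be the open set of points that lie in $\{V<c\}$ or whose descent line $\dot x=-\nabla V(x)$ enters it. For $y\in\mathcal B_c$ and $s\ge c$, let $\Pi_s(y)$ be the first point of that line at which $V\le s$, with $\Pi_s(y)=y$ if $V(y)\le s$.

**Theorem 4.1 (Descent along the Green function).** *Suppose Assumptions 1 and 2 hold, $c>c_*$, and one of the following conditions is met.*

1. *The source is uniform on $N$ points of a fixed compact subset of $\mathcal B_c$, at least one of which has $V\ge c$. The points may depend on $\lambda$, with $\log N=o(n_\lambda)$ if $d=1$ and $N=o(n_\lambda)$ if $d\ge2$.*
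2. *The source is any fixed probability measure supported in a sufficiently small ball around a point of $\mathcal B_c\cap\{V>c\}$.*

*Then*

$$\sup_{y\in\operatorname{supp}\mu_0}\ \sup_{s\ge c}\ \big|X_{\exp(-2n_\lambda s)}(y)-\Pi_s(y)\big|\longrightarrow0. \tag{5}$$

*In case 1, for each $\varepsilon>0$ and all small $\lambda$, the particles remain in $\{V<c+\varepsilon\}$ for all $t\ge e^{-2n_\lambda c}$.*

The theorem, proved in Section 9.4, describes a front that occupies $\{V=s\}$ at time $e^{-2n_\lambda s}$. A particle waits until the front reaches it and is then carried along a gradient line of $V$. In the limit, its path depends on neither the other particles, the bandwidth, nor the target density.

**Corollary 4.1 (Mode weights on the line).** *Under Assumption 1 with $d=1$, let $I_1<\dots<I_L$ be the components of $K$. Let $x_j^*$ maximize $V$ between $I_j$ and $I_{j+1}$, and put $x_0^*=-\infty$, $x_L^*=\infty$. Let $\mu_0$ be uniform on $N$ points of a fixed compact set avoiding the $x_j^*$, with $\log N=o(n_\lambda)$. For each small $\varepsilon>0$ and all small $\lambda$,*

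$$\mu_t\big(\{\operatorname{dist}(\cdot,I_j)<\varepsilon\}\big)=\mu_0\big((x_{j-1}^*,x_j^*)\big)\qquad\text{for all }t\ge\varepsilon\text{ and all }j.$$

Thus all particles reach a neighbourhood of the support, however many bandwidths away they start. The weights $\pi(I_j)$ play no part in how they are shared among the modes.

## 5 Phantom Modes

On the line, $V$ has no local minimum outside $K$. By Proposition 4.1, a sufficiently thin shell has one at every nonzero local minimum of $|P|$.

**Theorem 5.1 (Collapse to a phantom mode).** *Under Assumptions 1 and 2, let $x_0\in\Omega$ be a nondegenerate local minimum of $V$. There are a closed ball $B\subset\Omega$ centered at $x_0$, a number $\lambda_0>0$, and points $x_\lambda=x_0+O(1/n_\lambda)$ such that, for every $\lambda<\lambda_0$ and every $\mu_0$ supported in $B$,*

$$W_2(\mu_t,\delta_{x_\lambda})\le e^{-t}\operatorname{diam}B\qquad(t\ge0).$$

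*For every continuous schedule $\lambda_t\in(0,\lambda_0)$, the support of $\mu_t$ stays in $B$ and has diameter at most $e^{-t}\operatorname{diam}B$.*

*In every dimension $d\ge2$, the hypotheses hold with $x_0=0$ and small $\eta$ for the uniform distribution on*

$$K=\Big\{x:\ \big|\,|x|^4-8x_1^2-|x'|^2-1\,\big|\le\eta\Big\}. \tag{6}$$

*This distribution satisfies a Poincaré inequality.*

In the plane, (6) is a peanut-shaped ring, and the flow collapses at the center of its hole. The proof in Section 9.5 shows that DrMMD is geodesically strongly convex on measures supported in $B$, with a Dirac mass as its minimizer there.

**Remark 5.1 (Neither endpoint behaves this way).** For the MMD flow, $\Delta k(\cdot,y)$ has its unique minimum at $y$. Hence $\Delta(m_\mu-m_\pi)<0$ near $x$ whenever $\mu$ is concentrated near $x$ and $\pi\ne\delta_x$. The flow expands volume there, so the support of a source with a density cannot shrink to $x$.

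For the $\chi^2$ flow, fix a small $\lambda$ and convolve the target (6) with a narrow Gaussian, as in Remark 3.2. The new target is smooth and positive, and its Poincaré constant increases by at most $\sigma^2$. From a smooth source in $B$, the $\chi^2$ flow converges exponentially in KL divergence (Chewi et al., 2020, Theorem 1). The DrMMD flow still collapses, so $\mathrm{KL}(\mu_t\|\pi)\to\infty$ by lower semicontinuity. In particular, the conditions along the trajectory in Corollary 4.1 of Chen et al. (2025) cannot be dropped.

The next theorem, proved in Section 9.6, shows that phantom modes occur near every compactly supported target.

**Theorem 5.2 (Prescribing the output).** *Let $d\ge2$, let $\pi$ be any compactly supported probability measure, and let $B$ be a closed ball disjoint from its support. Take distinct points $y_1,\dots,y_N$ and arbitrary points $w_1,\dots,w_N$ in the interior of $B$. For each $\varepsilon>0$ there is a target $\pi'$, with a density and with $W_\infty(\pi,\pi')\le\varepsilon$, that has the following property. For every bandwidth and all sufficiently small $\lambda$, the DrMMD flow with target $\pi'$ started from $\frac1N\sum_i\delta_{y_i}$ satisfies*

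$$|X_t(y_i)-w_i|\le\varepsilon\qquad\text{for all }t\ge\varepsilon\text{ and all }i.$$

## 6 Related Work

### 6.1 Gradient flows

Glaser et al. (2021) introduced a kernelized KL flow for distributions with disjoint supports, and Stein et al. (2025) established well-posedness for general regularized $f$-divergences. Recent guarantees for Sobolev regularization (Tian et al., 2026) and adaptive bandwidths (Kang et al., 2026) retain conditions along the trajectory. For unregularized discrepancies on the torus, Chizat et al. (2026) prove global convergence in the Coulomb case, and local convergence between positive densities for smoother Riesz kernels. Rosenzweig et al. (2026) treat energy kernels. To our knowledge, no earlier work identifies the small-$\lambda$ trajectories of a kernelized $f$-divergence flow under support mismatch, or proves a collapse caused by de-regularization. The motion in (5) resembles the sweeping process of Moreau (1977).

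### 6.2 Christoffel functions and extrapolation

The function $1/\tilde k(x,x)$ is the regularized Christoffel function of Pauwels et al. (2018), who show that it is $O(\lambda)$ outside the support for Sobolev-type kernels. For polynomial reproducing kernels, growth at the rate given by $V$ is classical (see Bloom and Shiffman, 2007). Proposition 3.1 adapts that argument, with a Taylor truncation of the kind used to extrapolate entire functions (Batenkov et al., 2019). Proposition 4.1 is a variant of the formula for Green functions of polynomial preimages (Klimek, 1991, Chapter 5).

Potential theory was applied to Gaussian kernel interpolation by Platte and Driscoll (2005), and Karvonen and Oates (2026) analyze other drawbacks of this kernel. Our contributions are the constant-factor bounds of Proposition 4.2 and the theorems on the flow.

## 7 Examples

### 7.1 Two intervals

Let $K=[a_1,b_1]\cup[a_2,b_2]$ and $R(x)=\prod_j(x-a_j)(x-b_j)$. In the gap, $V'(x)=(x_1^*-x)/\sqrt{R(x)}$ (Widom, 1969). Since $V$ vanishes at both ends,

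$$x_1^*=\int_{b_1}^{a_2}\frac{x\,dx}{\sqrt{R(x)}}\Big/\int_{b_1}^{a_2}\frac{dx}{\sqrt{R(x)}}.$$

If $b_2-a_2=\delta\to0$ with the other endpoints fixed, then $a_2-x_1^*$ is of order $1/\log(1/\delta)$. A narrow mode therefore collects particles from only a small part of the gap, even if it carries almost all the target mass.

### 7.2 Three rings

Take three disjoint circles of radius $r$ with collinear centers $c_j$, and put the origin at their mean. Then $P=\prod_j(|x-c_j|^2-r^2)$ is admissible, and its shells are thickened three-ring targets. Off the circles,

$$\Delta\log|P|=-\sum_j\frac{4r^2}{(|x-c_j|^2-r^2)^2}<0.$$

Gradient descent on $\log|P|$ thus expands area at a uniform rate on each compact set $\{c\le V\le c'\}$ with $c>c_*$. Only a null set of points can remain in such a set forever, so $\mathcal B_c$ has full measure.

For small $\eta$, the set $\{V\le c_*+2\}$ consists of three annuli of width $O(\eta)$. By Theorem 4.1 and Corollary 3.1, for almost every finite initial configuration and all small $\lambda$, each particle goes to the annulus selected by gradient descent on $|P|$ and never leaves it. If all particles start near one ring, the other two remain empty.

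## 8 Discussion

Under support mismatch, de-regularizing the Gaussian MMD produces a landscape determined by the complex geometry of the support. This landscape has unlimited range, but it ignores mode weights and can contain wells far from the data.

Our results concern continuous time and small $\lambda$. The effective degree grows slowly, and we give no numerical value for $\lambda_0$. Three questions remain open. (i) In dimension two and higher, Theorem 4.1 covers only shells, although Section 3 applies to general supports. (ii) For sources with a density, it requires a small support, because $\tilde k$ may change sign between distant points. (iii) We do not describe the later motion inside $\{V\le c_*\}$.

## 9 Proofs

By dilating space and rescaling time by a factor bounded above and below, we assume $\ell=1$ and $\dot X_t=-\nabla h_{\mu_t}(X_t)$. Dilations preserve the geometric properties of $K$ used below. Writing $h=h_{\mu_t}$ and $D=D(\mu_t)$, we have

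$$D\dot D=-\int|\nabla h|^2d\mu_t. \tag{7}$$

The functions $u$ and $f$ are always related as in (2).

### 9.1 Proof of Proposition 3.1 and Corollary 3.1

**Lemma 9.1.** *Let $A\subset\mathbb R^d$ be compact and $\varepsilon>0$. For small $\lambda$, every $u\in\mathcal H$ satisfies $|u|+|\nabla u|\le e^{n_\lambda(V+\varepsilon)}\|u\|_\lambda$ on $A$. Moreover, some $u_0\ge0$ with $\|u_0\|_\lambda\le1$ satisfies $u_0\ge e^{n_\lambda(V-\varepsilon)}$ on $A$.*

*Proof.* Write $n=n_\lambda$ and fix a small $\delta>0$. Let $\|u\|_\lambda\le1$, and let $p$ be the Taylor polynomial of $f$ of degree $j=\lceil(1+\delta)n\rceil$. On any fixed complex ball, (2) gives

$$|f-p|\le\lambda^{-1/2}\sum_{i>j}\frac{C^i}{\sqrt{i!}}=\exp\big(-\tfrac\delta2n\log n+O(n)\big)\to0.$$

Hence $\|p\|_{L^2(\pi)}\le C$, and (3) gives $|f|\le1+Cj^de^{jV}$ on the ball. The first claim follows from Cauchy's estimates and the continuity of $V$.

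By compactness, there are finitely many polynomials $p_i$, of degrees at most $j_i$, with $\|p_i\|_K\le1$ and $\max_ij_i^{-1}\log|p_i|\ge V-\delta$ on $A$. Define a nonnegative polynomial on $\mathbb R^d$ by

$$f_0=\sum_i|p_i|^{2\lfloor(1-\delta)n/(2j_i)\rfloor}.$$

It has degree at most $(1-\delta)n$, is bounded by $C$ on $K$, and is at least $e^{(1-\delta)n(V-\delta)}/C$ on $A$. By (3), $\int|f_0|^2d\gamma\le C^nn^{(1-\delta)n}=o(1/\lambda)$. Take $u_0=e^{-|x|^2/2}f_0/C$. ∎

The lemma and (1) give, for $\mu$ supported in $A$,

$$e^{-\varepsilon n_\lambda}\int e^{n_\lambda V}d\mu-1\le D(\mu)\le e^{\varepsilon n_\lambda}\int e^{n_\lambda V}d\mu+1.$$

Proposition 3.1 follows by Laplace's principle. In Corollary 3.1, initially $D\le e^{n_\lambda(c+o(1))}$. At the first time a particle reached level $c+\varepsilon$, we would have $D\ge N^{-1}e^{n_\lambda(c+\varepsilon-o(1))}-1$. This contradicts (7). ∎

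### 9.2 Proof of Proposition 4.1

Rotate so that the line in Definition 1 is $\{x'=b\}$. Choose $\beta,\eta_0>0$ so that $P(\cdot,x')=w$ has $m$ simple real roots whenever $w\in[-\eta_0,\eta_0]$ and $x'\in b+[-\beta,\beta]^{d-1}$. A polynomial has finitely many critical values, so the shells are smooth after decreasing $\eta_0$.

Let $J(\tau)=(\tau+\tau^{-1})/2$. Let $\omega$ be its inverse with $|\omega|\ge1$, which is holomorphic off $[-1,1]$. On $\mathbb C^d$ define

$$U=\tfrac1m\log|\omega(P/\eta)|,\qquad U'=\max_{k\ge2}\log\big|\omega((z_k-b_k)/\beta)\big|.$$

For $\tau\in(\mathbb C\setminus\{0\})^d$ and entire $f$, put

$$\mathcal Z(\tau)=\{z:P(z)=\eta J(\tau_1),\ z_k=b_k+\beta J(\tau_k)\text{ for }k\ge2\},\qquad f^\sharp(\tau)=\max_{\mathcal Z(\tau)}|f|.$$

Since $P$ is monic in $z_1$, the function $f^\sharp$ is continuous. Its logarithm is plurisubharmonic off the discriminant locus, where the roots are locally holomorphic, and hence everywhere. Write $\mathbb T_\sigma=\{\tau:|\tau_k|=e^{\sigma_k}\text{ for all }k\}$. The fibers $\mathcal Z(\tau)$ above $\mathbb T_0$ lie in $K$.

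We claim that $U\le V\le\max(U,U')$. The lower bound follows from the Chebyshev polynomials $T_j(P/\eta)$. For the upper bound, let $\deg p\le j$ and $\|p\|_K\le1$. The function $\Theta(\sigma)=\max_{\mathbb T_\sigma}\log p^\sharp$ is convex, and $\Theta(0)\le0$. Since $|z|\le C(1+|P|^{1/m}+|z'|)$, for $\sigma\ge0$ we obtain

$$\Theta(\sigma)\le\limsup_{r\to\infty}\Theta(r\sigma)/r\le j\max(\sigma_1/m,\sigma_2,\dots,\sigma_d).$$

This proves the claim.

Choose $R_0\ge1$ such that $P\ge|x|^m/2$ for real $|x|\ge R_0$. In that region $U\ge\log|x|-\frac1m\log(2\eta)$ and $U'\le\log|x|+C$, so $U>U'$ if $\eta_0$ is small. Put $c_*=1+\max_{|x|\le R_0}U'$. At every real point with $V>c_*$ we then have $V=U>U'$. Together with $V\ge U$, this proves the proposition. ∎

### 9.3 Proof of Proposition 4.2

**Choice of $n$.** For a shell, put $\kappa=(\eta/2)^{1/m}$. On the line, put $m=1$ and $U=V$, and place the origin at the mean of $\nu$, so that $V=\log(|z|/\kappa)+O(|z|^{-2})$. In both cases,

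$$e^{2U}\le\kappa^{-2}(|z|^2+C)\ \text{ on }\mathbb C^d,\qquad e^{2U}\ge\kappa^{-2}(|z|^2-C)\ \text{ on }\mathbb C\cdot\mathbb R^d, \tag{8}$$

where $\mathbb C\cdot\mathbb R^d$ is the set of complex multiples of real vectors. For shells, this follows from the form of $P$, from $\big||\omega(\zeta)|-2|\zeta|\big|\le1$, and from $|\sum_kz_k^2|\le|z|^2$, which is an equality on $\mathbb C\cdot\mathbb R^d$.

Let $\Lambda_j=\kappa^{-2j}(j/e)^j$, and let $n$ be the least positive multiple of $m$ with $\lambda\Lambda_n\ge1$. Then $n/n_\lambda\to1$. Fix $u$ with $\|u\|_\lambda\le1$. By (2) and (8),

$$|f(z)|e^{-nU(z)}\le C(\lambda\Lambda_n)^{-1/2}\le C\qquad\text{for }z\in\mathbb C\cdot\mathbb R^d,\ |z|^2=n. \tag{9}$$

Near $A$, the function $U$ is the real part of a holomorphic function that equals $V$ at real points. By Cauchy's estimates, (i) will follow from a bound on $|f|e^{-nU}$ in a fixed complex neighbourhood of $A$.

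**Part (i) on the line.** The function $(|f|e^{-nV})^{1/2}$ is subharmonic in $\{|z|<\sqrt n\}\setminus K$. By (9) and the maximum principle, it is at most $C+\int_K|f|^{1/2}d\nu_z$, where $\nu_z$ is harmonic measure for $\widehat{\mathbb C}\setminus K$. Harnack's inequality gives $\nu_z\le C\nu$ for $z$ near $A$. The density of $\nu$ is in $L^{4/3}$, so Hölder's inequality bounds the integral by $C\|f\|_{L^2(K)}^{1/2}\le C$.

**Part (i) for shells.** The function $g=f\,\omega(P/\eta)^{-n/m}$ is holomorphic on $\{U>0\}\subset\mathbb C^d$, and $|g|=|f|e^{-nU}$. Fix $\rho\le d^{-1/2}$ small and $R\ge1$ large, so that $U>U'$ on

$$\mathcal C=\{z=z_1(1,\xi):\ |z_1|\ge R,\ \|\xi\|_\infty\le\rho\}.$$

Put $H=1+\max\{|g(z)|:z\in\mathcal C,\ |z_1|=R\}$. We first bound $g$ farther out in terms of $H$, and then interpolate between that region and $K$.

*Step 1.* Expand $g=\sum_{i\in\mathbb Z}g_i(\xi)z_1^i$ on $\mathcal C$. Cauchy's formula on $|z_1|=R$ gives $|g_i|\le HR^{-i}$. For real $\xi$ and $i\ge0$, Cauchy's formula on the circle $|z|^2=n$ and (9) give $|g_i(\xi)|\le C(2/\sqrt n)^i$.

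Apply the two-constants theorem in each variable $\xi_k$. It yields $\alpha>0$, depending only on $d$, such that

$$|g_i(\xi)|\le CH(2/\sqrt n)^{\alpha i}\qquad\text{for }i\ge0\text{ and complex }\xi\text{ with }\|\xi\|_\infty\le\rho/2.$$

Summing the series, for every fixed $R_1$ and small $\lambda$,

$$|g|\le CH\qquad\text{when }2R\le|z_1|\le R_1,\ \|\xi\|_\infty\le\rho/2. \tag{10}$$

*Step 2.* Let $F(\tau)=(|\tau_1|^{-n/m}f^\sharp(\tau))^{1/2}$, and let $I(\sigma)$ be its mean over $\mathbb T_\sigma$. Since $\log F$ is plurisubharmonic, $\log I$ is convex. The map $J$ sends uniform measure on the unit circle to the arcsine law, whose density is in $L^{4/3}$. Hölder's inequality and the change of variables $x\mapsto(P(x),x')$ give

$$I(0)\le C\Big(\int_K|f|^2|\partial_1P|\,dx\Big)^{1/4}\le C.$$

Let $A'\subset\{U>U'\}$ be a compact set containing a complex neighbourhood of $A$ and $\mathcal C\cap\{|z_1|=R\}$. Each $z\in A'$ lies in a fiber $\mathcal Z(\tau)$ for which $|g(z)|^{1/2}\le F(\tau)$ and $(\log|\tau_k|)_k$ belongs to a fixed compact subset of the open cone $\{\sigma_1>m\max_{k\ge2}|\sigma_k|\}$. By the sub-mean value inequality,

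$$\max_{A'}|g|^{1/2}\le C\max_{\sigma\in S}I(\sigma),$$

where $S$ is a slightly larger compact subset of that cone.

On the fibers above $\mathbb T_{\sigma/\theta}$, as $\theta\downarrow0$, we have $|P|\to\infty$ and $|z'|=o(|P|^{1/m})$, uniformly for $\sigma\in S$. Hence $|z_1|\sim|P|^{1/m}$ there. We can therefore fix $\theta\in(0,1)$ and $R_1$, independently of $\lambda$, so that all these fibers lie in the region of (10). Convexity gives

$$I(\sigma)\le I(0)^{1-\theta}I(\sigma/\theta)^\theta\le CH^{\theta/2}.$$

Thus $\max_{A'}|g|\le CH^\theta$. In particular $H\le1+CH^\theta$, so $H\le C$, and (i) follows.

**Part (ii).** Choose a multiple $j$ of $2m$ with $n-d-3m<j\le n-d-m$. It suffices to find a polynomial $f_0$ such that

$$f_0\ge0\text{ on }\mathbb R^d,\qquad |f_0|\le Ce^{jU}\text{ on }\mathbb C^d,\qquad f_0\ge e^{jU}/C\text{ on }A. \tag{11}$$

Indeed, $f_0$ is then bounded on $K$, and (8) and Stirling's formula give

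$$\int|f_0|^2d\gamma\le C\kappa^{-2j}\int_0^\infty(s+C)^{j+d-1}e^{-s}ds\le C\Lambda_{j+d}\le C\Lambda_{n-m}\le C/\lambda.$$

Since $n-j$ is bounded, $u_0=Ce^{-|x|^2/2}f_0$ has the required properties.

For a shell, take $f_0=1+T_{j/m}(P/\eta)$, noting that $j/m$ is even.

On the line, we use the following classical result (Widom, 1969; Christiansen et al., 2017). The monic polynomial of degree $i$ with least norm on $K$ has norm at most $C\kappa^i$. Its zeros are simple and lie in the convex hull of $K$, with at most one in each gap.

Take $i=j/2$ and $\delta=\operatorname{dist}(A,K)/2$. Replace each zero farther than $\delta$ from $K$ by a point of $K$. Only boundedly many zeros move, so the resulting monic polynomial satisfies $\|p\|_K\le C\kappa^i$. By (3), the function $iV-\log|p/(C\kappa^i)|$ is nonnegative. It is harmonic on the Riemann sphere outside the real $\delta$-neighbourhood of $K$, and it equals $\log C$ at infinity. Harnack's inequality bounds it on $A$. Hence $f_0=(p/\kappa^i)^2$ satisfies (11). ∎

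### 9.4 Proof of Theorem 4.1 and Corollary 4.1

From now on $n$ is given by Proposition 4.2, and we write

$$h_\mu=D(\mu)\,e^{nV}v\quad\text{on }\Omega.$$

By part (i), $v$ and its first two derivatives are bounded on compact subsets of $\Omega$, uniformly in $\mu$ and $\lambda$.

**Lemma 9.2.** *For compact $A\subset\Omega$ there is $r>0$ such that the following holds for small $\lambda$. If $\operatorname{supp}\mu\subset B\subset A$ and $\operatorname{diam}B\le r$, then $D(\mu)\asymp\int e^{nV}d\mu$ and $v\ge1/C$ on $B$.*

*Proof.* Proposition 4.2 gives $\|\tilde k(\cdot,y)\|_\lambda=\tilde k(y,y)^{1/2}\asymp e^{nV(y)}$ near $A$. Thus $\tilde k(x,y)e^{-nV(x)-nV(y)}$ is bounded below on the diagonal, and by (i) it is uniformly Lipschitz in $x$. It is therefore at least $1/C$ when $|x-y|\le r$.

Put $Z=\int e^{nV}d\mu$, which tends to infinity uniformly in $\mu$. By (1), $h_\mu$ differs from $\int\tilde k(\cdot,y)\,d\mu(y)$ by a function of $\|\cdot\|_\lambda$-norm at most one. Hence $e^{-nV}h_\mu\ge Z/C-C$ on $B$, and $D\le CZ+1$. Part (ii) gives $D\ge Z/C-1$. ∎

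**Setup.** Let $A_0\subset\mathcal B_c$ be the compact set containing the source. By compactness, choose $\varepsilon>0$ with $c-4\varepsilon>c_*$ and $A_0\subset\mathcal B_{c-4\varepsilon}$. On the open set $O=\mathcal B_{c-4\varepsilon}\cap\{V>c-4\varepsilon\}$, the gradient of $V$ does not vanish. The map $\Pi=\Pi_{c-4\varepsilon}$ is smooth there and constant along descent lines, and $(\Pi,V)$ is an injective immersion.

Let $A\subset O$ be a compact neighbourhood of the descent arcs from $A_0\cap\{V\ge c-3\varepsilon\}$ down to level $c-3\varepsilon$. For $x,y\in A$,

$$|x-y|\le C\big(|\Pi(x)-\Pi(y)|+|V(x)-V(y)|\big). \tag{12}$$

For a trajectory $x(t)$ in $A$, put $E=e^{-nV(x)}$. Since $\dot x=-De^{nV}(nv\nabla V+\nabla v)$,

$$\dot E=nD\big(nv|\nabla V|^2+\nabla V\cdot\nabla v\big),\qquad \Big|\frac d{dt}\Pi(x)\Big|\le\frac{CD}{E}. \tag{13}$$

**Case 1.** Call a particle *active* if it starts in $\{V\ge c-3\varepsilon\}$, and *passive* otherwise. Let $\mu_t^a$ be the active part of $\mu_t$. Let $T$ be the first time at which $D=e^{n(c-\varepsilon)}$, an active particle reaches $\partial A$, or a passive particle reaches level $c-\frac52\varepsilon$. Proposition 4.2(ii) gives $D(0)\ge e^{nc}/(CN)-1\ge2e^{n(c-\varepsilon)}$, so $T>0$. We work on $[0,T]$.

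*Dissipation.* Testing (1) with $u_0$ gives

$$\int e^{nV}d\mu_t^a\le CD,\qquad\text{so that }E\ge\frac1{CND}\text{ for each active particle}. \tag{14}$$

At passive particles, Lemma 9.1 gives $|h|+|\nabla h|\le De^{n(c-2\varepsilon)}$. Testing (1) with $h/D$ therefore gives $\int e^{nV}v\,d\mu_t^a\ge D/2$. Consequently,

$$\int|\nabla h|\,d\mu_t\ge D\int e^{nV}\big(n|v|/C-C\big)\,d\mu_t^a\ge nD^2/C.$$

In the other direction, (14) gives $\int|\nabla h|^2d\mu_t\le CNn^2D^4$. By (7) and the Cauchy–Schwarz inequality,

$$n^2/C\le\frac d{dt}D^{-2}\le CNn^2. \tag{15}$$

In particular $T\le Ce^{-2n(c-\varepsilon)}$. The lower bound in (15), together with $\log D(0)\le Cn$, also yields

$$\int_0^tD\le\frac C{n^2D(t)},\qquad \int_0^TD^2\le\frac C{n^2}\log D(0)\le\frac Cn. \tag{16}$$

*Passive particles.* By (16), they move by at most $Ce^{-n\varepsilon}$.

*Levels of active particles.* By (13) and (16), $|E(t)-E(0)|\le C/D(t)$. Combined with (14), this shows that $E(t)$ is within a factor $CN$ of $E(0)+1/D(t)$. By (15), $1/D(t)$ is within a factor $C\sqrt N$ of $1/D(0)+n\sqrt t$. Also $1/D(0)\le CNE(0)$. Since $\log N=o(n)$, taking logarithms gives

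$$V(X_t(y))=\min(V(y),s)+o(1)\qquad\text{for }t=e^{-2ns}\le T, \tag{17}$$

uniformly in $y$ and $s$. Here $s\ge c-2\varepsilon$, by the bound on $T$.

*Transverse motion.* By (13), (14) and (16), $\Pi(X_t(y))$ changes by at most $CN/n$. If $d=1$, then $\Pi$ is locally constant and does not change at all. In either case, (12) and (17) give $X_t(y)=\Pi_s(y)+o(1)$.

It follows that no particle triggers the stopping time. Hence $D(T)=e^{n(c-\varepsilon)}$, and (15) gives $T\ge e^{-2n(c-\varepsilon)}/(CNn^2)$. This covers all the times in (5). Replacing $n$ by $n_\lambda$ and undoing the time rescaling changes $\min(V(y),s)$ by $o(1)$, so (5) holds. The last assertion of the theorem is Corollary 3.1, applied from time $e^{-2n_\lambda c}$.

**Case 2.** Construct $A$ from a preliminary ball and take $r$ from Lemma 9.2. Shrink the ball so that its images under $\Pi_s$ have diameter at most $r/2$ for all $s\ge c-\varepsilon$. Stop when $t=e^{-2n(c-\varepsilon)}$, when the support reaches $\partial A$, or when its diameter reaches $r$.

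Until then $v\asymp1$ on the support, so (13) gives $\dot E\asymp n^2D$ along every trajectory. With $\Theta(t)=n^2\int_0^tD$, the trajectory from $y$ and the energy satisfy

$$E(t)\asymp e^{-nV(y)}+\Theta,\qquad \dot\Theta=n^2D\asymp n^2\int\frac{d\mu_0}{e^{-nV}+\Theta}.$$

The second relation gives $\Theta\le Cn\sqrt t$. For $\delta>0$, restrict the integral to the set where $V\ge\bar V-\delta$, with $\bar V=\max_{\operatorname{supp}\mu_0}V$. This gives $e^{-n(\bar V-\delta)}+\Theta\ge n\sqrt t/C_\delta$. Since $\delta$ is arbitrary, (17) follows.

Moreover, $V$ decreases along each trajectory, and

$$\Big|\frac d{dt}\Pi\Big|\le\frac{C\dot E}{n^2E}=\frac Cn\Big|\frac d{dt}V\Big|.$$

Thus $\Pi$ changes by $O(1/n)$, and $X_t(y)=\Pi_s(y)+o(1)$. This rules out the last two stopping conditions and proves (5). ∎

For Corollary 4.1, $V$ is strictly concave in each gap and strictly monotone on each unbounded component of $\mathbb R\setminus K$. So for small $c$, the set $\mathcal B_c$ is the complement of the $x_j^*$, and descent lines in $(x_{j-1}^*,x_j^*)$ lead to $I_j$. Choose $c$ so that $\{V<2c\}$ lies within distance $\varepsilon$ of $K$. Apply Theorem 4.1, or Corollary 3.1 if all particles start below level $c$. ∎

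### 9.5 Proof of Theorem 5.1

Choose $B$ so small that Lemma 9.2 applies and $\nabla^2V\succeq aI$ on $B$ for some $a>0$. For every $\mu$ supported in $B$, we have $h_\mu\ge e^{2nV(x_0)}/C\ge1$ on $B$. Also $\log h_\mu=\log D+nV+\log v$, where $\log v$ has bounded first and second derivatives. Hence, on $B$,

$$(x-x_0)\cdot\nabla h_\mu>0\ \text{ if }|x-x_0|\ge C/n,\qquad \nabla^2h_\mu\succeq h_\mu\nabla^2\log h_\mu\succeq\tfrac{an}2I. \tag{18}$$

The velocity therefore points into $B$ on its boundary, and any two trajectories approach each other at rate at least $an/2$. These bounds hold at each instant for every small $\lambda$. Since $n\to\infty$, this proves the statement about schedules.

For fixed $\lambda$, let $x_\lambda$ minimize $x\mapsto D(\delta_x)^2$ over $B$. The gradient of this function is $2\nabla h_{\delta_x}(x)$. By (18), $x_\lambda$ is interior, $|x_\lambda-x_0|\le C/n$, and $\delta_{x_\lambda}$ is stationary.

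The maps $X_t$ follow the $L^2(\mu_0)$ gradient flow of $G(X)=\frac12D(X_\#\mu_0)^2$ in the convex set of $B$-valued maps. Along a segment $X+s\zeta$ in this set, with witness functions $h_s$,

$$\frac{d^2G}{ds^2}=\|\partial_sh_s\|_\lambda^2+\int\zeta^\top\nabla^2h_s(X+s\zeta)\,\zeta\,d\mu_0\ge\frac{an}2\|\zeta\|_{L^2(\mu_0)}^2.$$

Strong convexity gives $\|X_t-x_\lambda\|_{L^2(\mu_0)}\le e^{-ant/2}\operatorname{diam}B$, which implies the stated bound for small $\lambda$.

Finally, let $P=|x|^4-8x_1^2-|x'|^2-1$. On a line with $x'$ fixed and $|x'|^2=2$, it equals $x_1^4-4x_1^2+1$, which has four distinct real roots. So $P$ is admissible. Near the origin, $|P|=1+8x_1^2+|x'|^2-|x|^4$. By Proposition 4.1, for small $\eta$ the origin lies in $\Omega$ and is a nondegenerate local minimum of $V$.

On each ray from the origin, the equation $P=w$ with $|w|<1$ is a quadratic in $|x|^2$ with exactly one positive root, which is simple. Thus $K$ is diffeomorphic to $S^{d-1}\times[-\eta,\eta]$. It is a connected smooth compact domain, so its uniform distribution satisfies a Poincaré inequality. ∎

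### 9.6 Proof of Theorem 5.2

We may assume $\varepsilon<\operatorname{dist}(B,\operatorname{supp}\pi)$. After moving each $w_i$ by less than $\varepsilon/2$, we may also assume that the $2N$ points are distinct.

**A landscape.** Since $d\ge2$, we can join $y_i$ to $w_i$ by pairwise disjoint smooth embedded arcs in the interior of $B$. In a tubular neighbourhood of each slightly extended arc, put $\phi=1+s^2+\varrho^2$, where $s$ is arclength from $w_i$ and $\varrho$ is the normal distance. Extend $\phi$ to a smooth positive function. Its descent line from $y_i$ converges to $w_i$.

Choose disjoint closed balls $B_i$ in the interior of $B$, centered at $w_i$ and of radius at most $\varepsilon/2$. Taking them small, we can choose $1<a_1<a_2<\phi(y_1)$ with $\phi>a_2$ on every $\partial B_i$. Any function $Q$ sufficiently close to $\phi$ in $C^2(B)$ is positive on $B$ and exceeds $a_2$ at $y_1$ and on every $\partial B_i$. Its descent line from $y_i$ enters $B_i\cap\{Q<a_1\}$ without leaving $B$.

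**An admissible polynomial.** Put the origin in $\operatorname{supp}\pi$ and choose the $x_1$-axis to miss $B$. Choose points $p_1,\dots,p_L$ off that axis, forming a set within Hausdorff distance $\varepsilon/4$ of $\operatorname{supp}\pi$. Take $\rho<\varepsilon/4$ so that the closed balls of radius $\rho$ around $0,p_1,\dots,p_L$ are disjoint.

Let $W=\prod_l|x-p_l|^2$, and let $q$ be a polynomial approximating $(\phi/(|x'|^2W))^{1/2}$ in $C^2(B)$. Define

$$R=(q^2+\delta_0)W-\delta_1,\qquad Q=|x'|^2R+\delta_2\prod_{j=1}^{m/2}(|x|^2-r_j^2),$$

where $m\ge\deg R+4$ is even and the $r_j\in(0,\rho)$ are distinct. Choose $\delta_0,\delta_1,\delta_2>0$ successively small. Then $Q$ is as close to $\phi$ in $C^2(B)$ as required, is positive outside the open balls of radius $\rho$, and is negative at each $p_l$. It has $m$ distinct roots on the $x_1$-axis, so $P=Q/\delta_2$ is admissible.

For small $\eta$, the shell $K$ of $P$ lies in the union of these balls, has positive volume in each, and satisfies $B\subset\Omega$.

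**The target.** Obtain $\pi'$ by sending each $x\sim\pi$ to a uniform point of $K\cap B(x,\varepsilon)$. Then $W_\infty(\pi,\pi')\le\varepsilon$. The density of $\pi'$ at $z\in K$ is at least $\pi(B(z,\varepsilon))/\operatorname{vol}(K)$. This is bounded below, because $z$ is within $\varepsilon/2$ of the compact set $\operatorname{supp}\pi$. So $\pi'$ satisfies Assumptions 1 and 2.

On $B$, the Green function is an increasing function of $Q$ and has the same descent lines. Apply Theorem 4.1 at the level $c$ corresponding to $Q=a_1$. A descent line cannot cross $\partial B_i$ after reaching this level, so $\Pi_c(y_i)$ lies in the interior of $B_i$. For small $\lambda$, particle $i$ is therefore inside $B_i$ at time $e^{-2n_\lambda c}<\varepsilon$. By the last assertion of Theorem 4.1, it never reaches $\partial B_i$ afterwards. ∎
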